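# Auditing Design-Based Bandits Under Network Interference: The Trade-Off Between Regret and Continual Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In design-based bandits with $M$ exposure super arms, Wang et al. (2025) show that regret times squared estimation error is of order $M$, up to logarithms. They give no separate lower bound for continual inference. We show that its frontier depends on whether the potential outcomes are fixed in advance or may respond to past assignments.

Confidence sequences built on martingale bounds for inverse-propensity scores are valid in both cases. We prove that any procedure with this double validity has regret times squared width $\Omega(M\log(M\log t/\delta))$ at almost all time scales. This holds on every Bernoulli instance with constant gaps, even if the procedure is tuned to that instance.

For fixed outcomes the same order is minimax, but it can be beaten. Our algorithm audits a low-dimensional working model and is valid whether or not the model holds. When the model holds it attains $M\log(1/\delta)$, the order already forced by covering each contrast separately at a single time. With a correctly specified exposure mapping the separation becomes polynomial: at regret $O(\sqrt T)$, the width is $\tilde O(T^{-1/2})$ against $\Omega(T^{-1/4})$.

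## 1 Introduction

Under network interference, a treatment given to one unit can change the outcomes of others. The MAB-N framework (Zhang and Wang, 2024) uses an exposure mapping and a clustering to reduce repeated experiments on a network to a bandit with $M$ exposure super arms. The number $M$ can be exponential in the number of clusters.

Wang et al. (2025) study the design-based version with three objectives: low regret, continual inference on average treatment effects (ATEs), and accurate final estimates. They determine the trade-off between the first and the third, up to logarithms. For the second they give an asymptotic confidence sequence (CS) for each pair of arms. Its squared width is $O(M\log(Mt/\delta)/t^{1-\alpha})$, and the regret is $\tilde O(\sqrt{Mt}+t^{1-\alpha})$. We ask how far this can be improved, with finite-sample coverage of all pairs at all times.

A martingale bound for inverse-propensity weighted (IPW) scores uses only that the outcomes of a round are determined before that round is randomized. It therefore also covers *responsive* outcomes, which depend on earlier assignments. The design-based model assumes more, since the whole table is *fixed*. We show that this extra assumption changes the frontier.

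- We prove that validity for responsive outcomes costs a factor $\log M+\log\log t$, instance by instance. For fixed outcomes, the same factor is necessary in the worst case.
- We introduce AUDIT-N-CS, which attains the worst-case frontier. It also removes this factor when a low-dimensional working model holds, and no responsive-valid procedure can do so.
- For a correctly specified exposure mapping with homogeneous effects, we determine both frontiers up to logarithms. They differ by a factor as large as the number $C$ of clusters.

**Table 1.** Optimal order of regret times squared width, where $\Lambda(t)=\log(M\log_2(2t)/\delta)$. The ranges of validity are given in Sections 4–6.

| Interference | Instance | Valid for responsive outcomes | Valid for fixed outcomes |
|---|---|---|---|
| Arbitrary | Worst case | $M\Lambda(t)$ | $M\Lambda(t)$ |
| Arbitrary | Working model holds | $M\Lambda(t)$ | $M\log(1/\delta)$ |
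| Correct exposure mapping | Homogeneous effects | $\tilde\Theta(1)$ | $\tilde\Theta(1/C+\mathcal R/t)$ |

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the lower bounds, Section 5 the algorithm, and Section 6 the polynomial separation. Proofs are in the Appendix.

## 2 Related Work

**Trade-off between inference and regret.** Simchi-Levi and Wang (2024) established the estimation frontier for stochastic bandits, and Zhang and Wang (2024) extended it to networks. Ma, Cai and Wei (2026) characterize the trade-off for stochastic confidence intervals at a fixed horizon, with coverage for one target at a time. Our Theorem 4.1(i) is a two-point bound of the same kind and serves only as a benchmark. Our forced exploration is the mixture adaptive design (MAD) of Liang and Bojinov (2023).

**Time-uniform inference.** Martingale CSs for running effects appear in Howard et al. (2021) and Waudby-Smith et al. (2024). Our fallback intervals are a simple version of these. Farrell (1964) and Duchi and Haque (2024) prove iterated-logarithm lower bounds for an unknown parameter, and Shihab and Habib (2026) treat many coordinates at once. We borrow the summation of conditional errors over scales from Duchi and Haque. In our responsive lower bound, the law of the data may be known. The uncertainty lies entirely in the unobserved potential outcomes.

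**Adaptive adversaries.** Auer and Chiang (2016) separate oblivious from adaptive adversaries for best-of-both-worlds regret. Ben-Eliezer and Yogev (2020) show that an adaptive stream forces a union-bound cost on Bernoulli and reservoir sampling. Our lower bounds cover every sampling policy and every interval construction.

**Verification and inspection.** The intersection–union principle (Berger, 1982) says that a conjunction can be verified without a multiplicity correction. It underlies verification in stochastic bandits (Karnin, 2016) and election audits (Stark, 2020), where more samples can always be drawn. Here a round that has passed is lost. Our audit is a CUSUM (Page, 1954) that skips observations, related to continuous inspection plans (Dodge, 1943) and data-efficient change detection (Banerjee and Veeravalli, 2013).

## 3 Preliminaries

### 3.1 Basic framework: adversarial MAB-N

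We use the model of Wang et al. (2025). In round $t$, each of $N$ units has an outcome $Y_{i,t}(A)\in[0,1]$ for every joint assignment $A$. The exposure mapping and the clustering determine a set $\mathcal U_{\mathcal E}$ of legitimate exposure super arms, which we call arms. Put $M=|\mathcal U_{\mathcal E}|\ge2$.

The learner chooses $S_t\in\mathcal U_{\mathcal E}$. An assignment $A_t$ with exposure $S_t$ is then drawn from a prescribed law $\mathbb P(\cdot\mid S_t)$. The learner sees every $Y_{i,t}(A_t)$, and $R_t$ denotes their average. Define

$$\mathcal Y_t(S)=\frac1N\sum_i\sum_AY_{i,t}(A)\,\mathbb P(A\mid S),\qquad \bar{\mathcal Y}_t(S)=\frac1t\sum_{t'\le t}\mathcal Y_{t'}(S).$$

The ATE is $\bar\tau_t(S,S')=\bar{\mathcal Y}_t(S)-\bar{\mathcal Y}_t(S')$. Epoch $m$ is $\mathcal L_m=\{2^{m-1},\dots,2^m-1\}$. It has length $\ell_m=2^{m-1}$ and last round $T_m=2^m-1$.

### 3.2 Fixed and responsive outcomes

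A *fixed* instance is a deterministic table of outcomes. In a *responsive* instance, the outcomes of round $t$ may depend on $A_1,\dots,A_{t-1}$ and on the environment's own randomness. The ATE is then computed from the outcomes actually generated.

In the *Bernoulli instance* $\mu$, all units have the same outcome $y_t(S)$ under every assignment with exposure $S$. The $y_t(S)$ are independent Bernoulli$(\mu(S))$ variables. We call $\mu$ *separated* if $\mu\in[\frac14,\frac34]^M$ and at least $M/2$ arms have mean at least $\frac14$ below the best.

### 3.3 Learning objectives

**Regret minimization.** The regret on a fixed instance $\nu$ is

$$\mathcal R_\nu(t)=\max_S\sum_{t'\le t}\mathcal Y_{t'}(S)-\mathbb E\sum_{t'\le t}R_{t'}.$$

For a table drawn independently of the learner, we also average over the table.

**Continual inference.** Fix $\delta\le1/20$. A procedure consists of a policy and intervals $I_t(S,S')$. It is *fixed-valid* if

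$$\mathbb P\big(\bar\tau_t(S,S')\in I_t(S,S')\text{ for all }t,S,S'\big)\ge1-\delta\tag{1}$$

on every fixed instance. By averaging, (1) then holds for tables drawn independently of the learner. The procedure is *responsive-valid* if (1) holds on every responsive instance.

Let $W_t$ be the largest half-length of the intervals in round $t$. The *width* $w_\nu(t)$ is the least $w$ with $\mathbb P_\nu(W_t\le w)\ge\frac34$. We write $\mathcal R_*$ and $w_*$ for the suprema over fixed instances.

**Definition 3.1.** Let $c_0=10^{-5}$. Round $t$ is *regular* for a pair $(\mathcal R,w)$ if $t\ge c_0^{-1}\log(1/\delta)$, $w(t)\le c_0$ and $\mathcal R(t)\le c_0t$.

After the initial rounds, a round that is not regular has constant width or linear regret.

## 4 Pareto optimality results

**Theorem 4.1.** There are absolute constants $c_1,c_2>0$ such that the following hold for every exposure mapping and clustering with $M\ge2$, and every separated $\mu$.

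(i) **(Fixed outcomes)** Every fixed-valid procedure has $\mathcal R_\mu(t)\,w_\mu(t)^2\ge c_1M\log(1/\delta)$ at every round that is regular for $(\mathcal R_\mu,w_\mu)$.

(ii) **(Responsive outcomes)** Every responsive-valid procedure satisfies, with $(\mathcal R,w)=(\mathcal R_\mu,w_\mu)$,

$$\sum_{m:\ T_m\text{ regular}}\exp\Big(-c_2\Big(1+\frac{\mathcal R(T_m)\,w(T_m)^2}{M}\Big)\Big)\le\frac{16\delta}{M}.\tag{2}$$

(iii) **(Fixed outcomes, worst case)** Every fixed-valid procedure satisfies (2) with $(\mathcal R,w)=(\mathcal R_*,w_*)$.

**Corollary 4.2.** In cases (ii) and (iii),

$$\mathcal R(T_m)\,w(T_m)^2=\Omega\big(M\Lambda(T_m)\big)$$

at every regular $T_m$ outside an exceptional set. For each $k$, this set contains at most $\sqrt k$ indices $m\le k$.

**Sketch of proof.** For (ii), the environment divides each epoch into blocks. In each block it draws one Bernoulli$(\mu(S))$ bit for arm $S$ and holds the outcome at that value until $S$ is first played. No bit is observed twice, so the learner's data have exactly the law they have under $\mu$.

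Low regret leaves many blocks untouched. Their bits move the ATE and are independent of the data. Every rarely played arm in every epoch thus gives a new chance of miscoverage, and (2) says that these chances must be summable. Part (iii) replaces the held bits by small random shifts of the means.

Wang et al. (2025) ask only for coverage of each pair separately. Under that weaker requirement, (i) is unchanged and (2) holds with right side $16\delta$. The iterated logarithm therefore remains.

## 5 Audited Confidence Sequence and Main Algorithm

### 5.1 A one-pass audit

**Definition 5.1 (Audit).** An audit with parameter $p$ passes over a sequence $x_1,x_2,\dots$ and keeps a height $H$, initially $0$. At each term it tosses an independent coin with heads probability $p$. It reads the term if $H>0$ or the coin shows heads. After reading $x_i$, it replaces $H$ by $\max\{0,H+x_i\}$.

The audit reads little when the terms have negative drift. It nevertheless finds a large positive sum, however that sum is arranged in time.

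**Proposition 5.2.** Let $h>0$, and let $x_1,\dots,x_j\le1$ be deterministic with sum greater than $2h$. With probability at least $1-e^{-ph}$, the height after term $j$ exceeds $h$.

We run two audits per arm on the residuals of a forecast. With fixed outcomes, the *first* large residual sum, over all arms and epochs, does not depend on the audit coins. Catching that one suffices, so Proposition 5.2 is used once, with no union bound. A responsive environment defeats this argument because it can react to the coins.

### 5.2 Main algorithm

A *working model* is a nonzero subspace $V\subseteq\mathbb R^{\mathcal U_{\mathcal E}}$. Let $\Pi$ be its orthogonal projection and put $D=M\max_S\Pi_{SS}\ge1$. For example, if $\mathcal U_{\mathcal E}=\{0,1\}^C$ and $V$ consists of the affine functions of the cluster exposures, then $M=2^C$ and $D=C+1$.

A random table *fits* $V$ if its rounds are independent and $\mathbb E\mathcal Y_t=\mu$ for all $t$, for some unknown $\mu\in V$. Dependence within a round is unrestricted.

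For $\alpha\in[0,\frac12]$, set

$$L=\log\frac3\delta,\qquad\Lambda_m=\log\frac{10Mm^2}{\delta},\qquad b_m=\ell_m^{1-\alpha},\qquad\rho_m=\tfrac12\ell_m^{-\alpha},\qquad a_m=\sqrt{\frac{10M\Lambda_m}{b_m}},$$

$$d_m=4\sqrt{\frac{ML+D\Lambda_m}{b_m}+\frac{M\Lambda_m}{\ell_m}},\qquad h_m=\frac{d_m\ell_m}{M},\qquad p_m=\frac L{h_m}.$$

Call epoch $m$ *auditable* if $d_m\le\frac1{16}$. Since $d_mh_m\ge16\Lambda_m\ge16L$, an auditable epoch has $p_m\le1$. Epoch 1 is not auditable.

The base algorithm is Tsallis-INF. On any fixed sequence of $n$ reward vectors in $[0,1]^M$, its expected regret is at most $4\sqrt{Mn}+1$, without knowledge of $n$ (Zimmert and Seldin, 2021, Theorem 1).

**Algorithm 1: AUDIT-N-CS.** In each epoch $m$, do the following.

1. Set $f_1=0$. For $m\ge2$, let the forecast $f_m$ be $\Pi\big(\ell_{m-1}^{-1}\sum_{t\in\mathcal L_{m-1}}\hat y_t\big)$, with coordinates clipped to $[0,1]$.
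2. If the epoch is auditable and no alarm has sounded, start a new audit with parameter $p_m$ for each $(S,\sigma)\in\mathcal U_{\mathcal E}\times\{\pm1\}$.
3. Give each round an independent label. It is *explore* with probability $\rho_m$, each $(S,\sigma)$ with probability $1/(4M)$, and blank otherwise.
   - On *explore*, play a uniformly random arm.
   - On $(S,\sigma)$, the round is the next term of that audit. If the audit is running and reads the term, play $S$ and give the audit $x=\sigma(R_t-f_m(S))-2d_m$.
   - In all other cases, follow Tsallis-INF. It is updated only in these rounds.
4. In each round set $\hat y_t(S)=(M/\rho_m)R_t\mathbf 1\{\text{explore},\,S_t=S\}$.
5. Sound the alarm if a height exceeds $h_m$, or if the audits have read at least $b_m$ terms in total in this epoch. The alarm stops all audits permanently.
6. At the end of round $t$, form an interval for each $\bar{\mathcal Y}_t(S)$.
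   - If no alarm has sounded and $56d_m<a_m$, its center is the average over rounds $1,\dots,t$ of the forecasts in force, and its radius is $56d_m$.
   - Otherwise its center is $t^{-1}\sum_{t'\le t}\hat y_{t'}(S)$ clipped to $[0,1]$, and its radius is $a_m$. We call this the IPW interval.

   Report as $I_t(S,S')$ the difference of the two centers, with twice the radius.

**Theorem 5.3.** AUDIT-N-CS has the following guarantees, with absolute implied constants.

(i) **(Validity)** It is fixed-valid, and $W_t^2=O(M\Lambda(t)/t^{1-\alpha})$ always. If it reports only the IPW intervals, it is responsive-valid.

(ii) **(Regret upper bound)** On every fixed instance, $\mathcal R_\nu(t)\le4\sqrt{Mt}+1+9t^{1-\alpha}$ for all $t$.

(iii) **(Width under the working model)** If the table fits $V$, then with probability at least $1-\delta$, for all $t$,

$$W_t^2=O\Big(\frac{M\log(1/\delta)+D\Lambda(t)}{t^{1-\alpha}}+\frac{M\Lambda(t)}t\Big).$$

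**Pareto optimality.** Fix $\alpha\in(0,\frac12)$ and suppose $\sqrt{Mt}\le t^{1-\alpha}$, as in Theorem 5.6(iii) of Wang et al. (2025). Parts (i) and (ii) give $\mathcal Rw^2=O(M\Lambda(t))$, which matches Corollary 4.2.

In this range $t\ge M$, so $\Lambda(t)t^{-\alpha}=O_\alpha(\log(1/\delta))$. When the table fits $V$, part (iii) therefore gives

$$\mathcal R(t)\,w(t)^2=O_\alpha\big(M\log(1/\delta)+D\Lambda(t)\big).$$

This matches Theorem 4.1(i) whenever $D\Lambda(t)=O(M\log(1/\delta))$. For the affine model, that includes every $t$ with $\log\log t\le2^C/C$.

For a concrete instance, take $\mu(S)=\frac14+\frac1{2C}\sum_qs_q$, which is separated and affine. At fixed $\delta$ and $\alpha$, every responsive-valid procedure is worse by a factor $\Omega(C+\log\log t)$ at the rounds of this range covered by Corollary 4.2.

**Limitations.** We do not prove a matching lower bound for the term $D\Lambda(t)$. The constants are not optimized: as written, step 6 prefers the audited interval only when $\Lambda_m/L$ is several thousand. The theorem identifies the optimal order and is not a tuned method.

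## 6 Example: a polynomial separation

Suppose there are $C$ clusters of equal size and $\mathcal U_{\mathcal E}=\{0,1\}^C$. Suppose also that the exposure mapping is correct, so that the average outcome of cluster $q$ is a number $y_{t,q}(s_q)$ determined by its own exposure. In this section, validity is required only for instances of this form, and $M$ may exceed $t$.

A random table is *homogeneous* if its rounds are independent and $\mathbb E[y_{t,q}(1)-y_{t,q}(0)]$ does not depend on $t$ or $q$. Let $\nu_0$ be the homogeneous instance in which the units of a cluster share their outcome and the $y_{t,q}(s)$ are independent Bernoulli$(\frac14+\frac s2)$ variables. Write $\mathcal R_0$ and $w_0$ for its regret and width.

**Theorem 6.1.**

(i) **(Responsive outcomes)** Every responsive-valid procedure has $w_0(t)=\Omega(\mathcal R_0(t)^{-1/2})$ at regular rounds.

(ii) **(Fixed outcomes)** Every fixed-valid procedure has $w_0(t)=\Omega\big(t^{-1/2}+(C\mathcal R_0(t))^{-1/2}\big)$ at regular rounds.

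(iii) **(Attainment)** Let $\alpha\in[0,\frac12]$ and $\lambda_t=\log(8Ct^2/\delta)$. There is a policy with regret at most $15t^{1-\alpha}$ on every fixed instance. It admits responsive-valid intervals with $W_t\le\sqrt{12\lambda_t/t^{1-\alpha}}$. It also admits fixed-valid intervals that are never wider and that satisfy

$$W_t=O\Big(\lambda_t^{3/2}\big(t^{-1/2}+(Ct^{1-\alpha})^{-1/2}\big)\Big)\quad\text{for all }t$$

with probability at least $1-\delta$ on every homogeneous instance.

Take $\alpha=\frac12$ and $C=\lceil\sqrt T\rceil$. A fixed-valid procedure then has regret $O(\sqrt T)$ and width $\tilde O(T^{-1/2})$ on $\nu_0$. A responsive-valid procedure with that regret has width $\Omega(T^{-1/4})$. To match the width, it needs regret $\tilde\Omega(T)$.

The policy explores a few randomly chosen clusters heavily and most clusters lightly. This allocation follows the work-investment idea of Levin (see Goldreich, 2017). It is combined with the tolerance limits of Wilks (1941).

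## References

- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- T. Banerjee and V. Veeravalli. Data-efficient quickest change detection in minimax settings. *IEEE Trans. Inf. Theory*, 2013.
- O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. PODS, 2020.
- R. Berger. Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 1982.
- H. Dodge. A sampling inspection plan for continuous production. *Ann. Math. Statist.*, 1943.
- J. Duchi and S. Haque. An information-theoretic lower bound in time-uniform estimation. COLT, 2024.
- R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- O. Goldreich. *Introduction to Property Testing*. Cambridge, 2017.
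- S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.
- Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
- B. Liang and I. Bojinov. An experimental design for anytime-valid causal inference on multi-armed bandits. arXiv:2311.05794, 2023.
- W. Ma, T. Cai and Y. Wei. Optimal regret–inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557, 2026.
- E. Page. Continuous inspection schemes. *Biometrika*, 1954.
- I. Shihab and A. Habib. The cost of adaptivity: matching lower bounds across learning problems. arXiv:2608.08826, 2026.
- D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: online decision-making and adaptive inference. *Management Science*, 2024.
- P. Stark. Sets of half-average nulls generate risk-limiting audits: SHANGRLA. Financial Cryptography Workshops, 2020.
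- Z. Wang, H. Hong, C. Li, H. Li, Z. Zhang and H. Wang. Design-based bandits under network interference: trade-off between regret and statistical inference. NeurIPS, 2025. arXiv:2510.07646.
- I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Science*, 2024.
- S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 1941.
- Z. Zhang and Z. Wang. Online experimental design with estimation-regret trade-off under network interference. arXiv:2412.03727, 2024.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Notations and standard tools

The *transcript* consists of the learner's randomness, assignments and observations. We write $\mathrm{kl}$ for the Bernoulli relative entropy and use

$$a\log\frac1b-\log2\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}.$$

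The relative entropy between two transcript laws is the expected sum of the conditional relative entropies of the observations. By data processing, it is at least $\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$ for every transcript event $E$.

We also use the inequality of Freedman (1975). Suppose a martingale $(Z_i)$ starts at zero, has increments bounded by $B$ in absolute value, and has total conditional variance at most $v$. Then

$$\mathbb P\big(\max_iZ_i\ge z\big)\le\exp\Big(-\frac{z^2}{2v+2Bz/3}\Big).\tag{3}$$

## B Proof of Theorem 4.1

We begin with two lemmas.

**Lemma B.1.** Let $X\sim\mathrm{Bin}(u,p)$ with $u\ge256$ and $p\in[\frac14,\frac34]$. Let $J$ be an interval of length $|J|$.

(a) If $|J|\le\eta u$ and $u^{-1/2}\le\eta\le\frac1{16}$, then $\mathbb P(X\notin J)\ge e^{-30u\eta^2}$.

(b) If $|J|\le\sqrt u/4$, then $\mathbb P(X\notin J)\ge\frac12$.

*Proof.* (a) The interval misses $\{x>u(p+\eta)\}$ or $\{x<u(p-\eta)\}$. By symmetry assume it misses the first, and call that set $E$. Under $p'=p+2\eta$, Chebyshev's inequality gives $E$ probability at least $\frac34$. Hence

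$$\tfrac34\log\frac1{\mathbb P(X\in E)}-\log2\le u\,\mathrm{kl}(p',p)\le\tfrac{64}3u\eta^2.$$

The claim follows because $u\eta^2\ge1$.

(b) For $|\theta|\le\pi$,

$$|\mathbb Ee^{i\theta X}|=\big(1-4p(1-p)\sin^2(\theta/2)\big)^{u/2}\le e^{-3u\theta^2/(8\pi^2)}.$$

Fourier inversion bounds every atom by $\sqrt{2\pi/(3u)}\le1.5/\sqrt u$. The interval contains at most $\sqrt u/4+1\le5\sqrt u/16$ integers. ∎

**Lemma B.2.** Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_k$ be $\sigma$-fields. Let $E_j\in\mathcal G_j$, and let $F_j\in\mathcal G_0$ have $\mathbb P(F_j)\ge\frac12$. Suppose $\mathbb P(E_j^c\mid\mathcal G_{j-1})\ge\beta_j\mathbf 1_{F_j}$ for constants $\beta_j>0$, and $\mathbb P(\bigcap_jE_j)\ge1-\delta$. Then $\sum_j\beta_j\le4\delta$.

*Proof.* Successive conditioning gives $\mathbb P(\bigcap_jE_j\mid\mathcal G_0)\le\exp(-\sum_j\beta_j\mathbf 1_{F_j})$. Put $\beta=\sum_j\beta_j$. By concavity, $1-e^{-x}\ge(x/\beta)(1-e^{-\beta})$ on $[0,\beta]$. Taking expectations yields $\delta\ge\frac12(1-e^{-\beta})$. Hence $\beta\le-\log(1-2\delta)\le4\delta$. ∎

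In all instances below, the units share one outcome $y_t(S)$. Let $S^*$ be an arm of highest mean, and let $n_S(t)$ count the plays of $S$ up to round $t$. Let $\mathcal B$ be the set of arms with gap at least $\frac14$, so that $|\mathcal B|\ge M/2$. Comparison with $S^*$ gives

$$\sum_{S\in\mathcal B}\mathbb E\,n_S(t)\le4\mathcal R(t).\tag{4}$$

Put $\bar n_m=16\mathcal R(T_m)/M$ and $\kappa_m=\mathcal R(T_m)w(T_m)^2/M$. By (4), the set

$$\mathcal B_m=\{S\in\mathcal B:\mathbb E\,n_S(T_m)\le\bar n_m\}$$

has at least $M/4$ elements. If $T_m$ is regular, then $\ell_m\ge10^5$ and $\bar n_m\le16c_0\ell_m$.

**Proof of Claim (i).** Let $w'=\max\{w_\mu(t),\sqrt{\log(1/\delta)/t}\}$. Regularity gives $w'\le\frac1{64}$. Fix $S\in\mathcal B$, and let $\mu'$ raise $\mu(S)$ by $8w'$. By Hoeffding's inequality, under either instance $\bar\tau_t(S,S^*)$ is within $2w'$ of its mean except with probability $2\delta^2$.

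Let $E$ be the event that all of $I_t(S,S^*)$ lies within $4w'$ of $\mu(S)-\mu(S^*)$. Then

$$\mathbb P_\mu(E)\ge\tfrac34-\delta-2\delta^2\ge\tfrac12,\qquad\mathbb P_{\mu'}(E)\le\delta+2\delta^2\le2\delta.$$

Since $\mathrm{kl}(\mu(S),\mu'(S))\le586w'^2$,

$$586w'^2\,\mathbb E_\mu n_S(t)\ge\mathrm{kl}(\tfrac12,2\delta)\ge\tfrac12\log\frac1{8\delta}\ge0.15\log\frac1\delta.$$

By (4), $\mathcal R_\mu(t)w'^2\ge c_1M\log(1/\delta)$ with $c_1=3\cdot10^{-5}$. If $w'\ne w_\mu(t)$, this says $\mathcal R_\mu(t)\ge c_1Mt$, which contradicts regularity. ∎

**Proof of Claim (ii).** Fix finitely many indices $m$ with $T_m$ regular, and stop the experiment at the last such $T_m$. Define $\mathcal B_m$ from expectations under $\mu$. A *cell* is a pair $j=(S,m)$ with $S\in\mathcal B_m$. Order the cells by increasing $m$.

*The environment.* Let $u_m=\lceil4\bar n_m\rceil+256$. Then $2u_m\le\ell_m$, so $g_m=\lfloor\ell_m/(2u_m)\rfloor\ge\ell_m/(4u_m)$. For each cell, take $2u_m$ disjoint blocks of $g_m$ consecutive rounds in $\mathcal L_m$. Give each block an independent Bernoulli$(\mu(S))$ bit.

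In a round $t$ of a block, set $y_t(S)$ equal to the bit if $S$ was not played earlier in that block. All other outcomes are independent Bernoulli variables with the means $\mu$. This is a responsive instance.

Each round reveals one variable that has not been read before, with law Bernoulli$(\mu(S_t))$. Which variable is read depends only on the assignments so far. Hence the transcript has the same law as under $\mu$. Given the transcript, the unread variables keep their independent prior laws.

*The hidden variables.* Call a block of cell $j=(S,m)$ *untouched* if $S$ is never played in it. Let $F_j$ be the event that the cell has at least $u_m$ untouched blocks and $W_{T_m}\le w(T_m)$. Markov's inequality gives $\mathbb P(n_S(T_m)>u_m)\le\frac14$, so $\mathbb P(F_j)\ge\frac12$.

On $F_j$, let $X_j$ be the sum of the bits of the first $u_m$ untouched blocks. Otherwise let $X_j=0$. Let $\mathcal G_0$ contain the transcript and all environment variables except the bits in these sums. Let $\mathcal G_j$ add $X_1,\dots,X_j$. On $F_j$, the variable $X_j$ is $\mathrm{Bin}(u_m,\mu(S))$ given $\mathcal G_{j-1}$, and

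$$\bar\tau_{T_m}(S,S^*)=\frac{g_mX_j}{T_m}+(\text{a }\mathcal G_{j-1}\text{-measurable term}).$$

*Coverage.* Let $E_j$ be the event that $I_{T_m}(S,S^*)$ covers this ATE. On $F_j$, it confines $X_j$ to a $\mathcal G_{j-1}$-measurable interval of length at most $2w(T_m)T_m/g_m\le16w(T_m)u_m$.

Apply Lemma B.1(a) with $\eta=\max\{16w(T_m),u_m^{-1/2}\}$. Here $u_m\eta^2\le2+2^{14}\kappa_m$. So Lemma B.2 applies with $\beta_j=e^{-c_2(1+\kappa_m)}$ for a large absolute $c_2$. Each $m$ has at least $M/4$ cells. This proves (2) for every finite set of indices, and hence for all of them. ∎

**Proof of Claim (iii).** Again fix finitely many regular $T_m$, and set

$$\epsilon_m=\max\{8w_*(T_m),\sqrt{8/\ell_m}\}\le\tfrac1{16}.$$

Let $S^*$ always have outcome $1$. For each other arm and each chosen epoch, draw an independent uniform sign $\sigma$. Given the signs, the outcomes of that arm in that epoch are independent Bernoulli$(\frac12+\sigma\epsilon_m)$ variables. All remaining outcomes are independent fair bits.

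This is a mixture of fixed instances. Thus (4) holds with $\mathcal R_*$ and $\mathcal B=\mathcal U_{\mathcal E}\setminus\{S^*\}$, and $\mathbb P(W_{T_m}\le w_*(T_m))\ge\frac34$. Define $\mathcal B_m$ and the cells from expectations under the mixture.

For $j=(S,m)$, let $u$ be the number of unobserved outcomes of $S$ in $\mathcal L_m$, and let $X_j$ be their sum. Let $\mathcal G_0$ contain the transcript and all outcomes outside the cells. Define $\mathcal G_j$ and $E_j$ as before.

The likelihood factorizes over cells, so the cells are independent given $\mathcal G_0$. The posterior log-odds of the sign of cell $j$ are

$$\zeta_j=\log\frac{1+2\epsilon_m}{1-2\epsilon_m}\sum_{\text{observed }y\text{ in cell }j}(2y-1).$$

The logarithm is at most $5\epsilon_m$. Given the signs, split the sum into its drift and a martingale. This gives

$$\mathbb E|\zeta_j|\le5\epsilon_m\big(2\epsilon_m\bar n_m+\sqrt{\bar n_m}\big)\le13(1+\epsilon_m^2\bar n_m)=:z_m.$$

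Let $F_j=\{W_{T_m}\le w_*(T_m),\ u\ge\ell_m/2,\ |\zeta_j|\le8z_m\}$. By Markov's inequality, $\mathbb P(F_j)\ge\frac34-\frac18-\frac18=\frac12$.

On $F_j$, each sign has posterior probability at least $\frac12e^{-8z_m}$. Coverage confines $X_j$ to an interval of length at most $2w_*(T_m)T_m\le\epsilon_mu$. That interval misses one of the sets $\{x>u(1+\epsilon_m)/2\}$ and $\{x<u(1-\epsilon_m)/2\}$.

Under the corresponding sign, Chebyshev's inequality gives the missed set probability at least $1-1/(u\epsilon_m^2)\ge\frac34$. So Lemma B.2 applies with $\beta_j=\frac38e^{-8z_m}$. Since $\epsilon_m^2\bar n_m\le1+1024\kappa_m$, inequality (2) follows. ∎

If coverage is required only pair by pair, apply Lemma B.2 to the cells of one arm at a time and sum over the arms. This gives the right side $16\delta$.

**Proof of Corollary 4.2.** At most $\sqrt k$ terms of (2) exceed $16\delta/(M\sqrt k)$. Every other regular $T_m$ with $m\le k$ has

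$$c_2(1+\kappa_m)\ge\log\frac{M\sqrt m}{16\delta}.$$

Claim (i) gives $\kappa_m\ge c_1$. In case (iii) this uses $\mathcal R_*\ge\mathcal R_\mu$ and $w_*\ge w_\mu$. The additive constants can therefore be absorbed into a multiple of $\kappa_m$, which gives $\kappa_m=\Omega(\log(Mm/\delta))$. ∎

## C Proofs of Proposition 5.2 and Theorem 5.3

**Proof of Proposition 5.2.** We use a last-exit argument, as in Riesz's rising sun lemma. Let $z_i=x_1+\dots+x_i$, with $z_0=0$. For each integer $v\in[0,h]$, let $i_v$ be the largest $i\le j$ with $z_{i-1}\le v$. Then $z_i>v$ for $i_v\le i\le j$. Also $z_{i_v}\in(v,v+1]$, so these $\lfloor h\rfloor+1$ indices are distinct.

Suppose the coin at $i_v$ shows heads. That term is read, and the height becomes at least $z_{i_v}-v>0$. By induction every later term is read, and the height after term $i$ is at least $z_i-v$. The final height therefore exceeds $h$. The probability that all these coins show tails is at most $(1-p)^h\le e^{-ph}$. ∎

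For Theorem 5.3, draw in advance an independent assignment from $\mathbb P(\cdot\mid S)$ for every $t$ and $S$. Let $r_t(S)$ be the resulting average outcome. Then $R_t=r_t(S_t)$ and $\mathbb E\,r_t(S)=\mathcal Y_t(S)$. We repeatedly use

$$\sum_{m\ge1}2Me^{-\Lambda_m}\le\delta/3.\tag{5}$$

**Proof of Theorem 5.3, Claim (i).** We exclude three events, each of probability at most $\delta/3$.

*Step 1: the IPW intervals.* Up to round $T_m$, the martingale $\sum_{t'\le t}(\hat y_{t'}(S)-\mathcal Y_{t'}(S))$ satisfies (3) with $B=2M\ell_m^\alpha$ and $v=4M\ell_m^{1+\alpha}$. If $a_m\le1$, its absolute value reaches $a_m\ell_m$ with probability at most

$$2\exp\big(-a_m^2b_m/(10M)\big)=2e^{-\Lambda_m}.$$

If $a_m>1$, coverage is automatic. By (5), all IPW intervals cover except with probability $\delta/3$. This step also holds for responsive instances, by conditioning on the past and on the current round's outcomes.

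*Step 2: the labels are representative.* For an auditable epoch $m$ and $t\in\mathcal L_m$, define

$$\Sigma_t(S,\sigma)=\sum_{t'\in\mathcal L_m,\ t'\le t}\mathbf 1\{t'\text{ has label }(S,\sigma)\}\big(\sigma(r_{t'}(S)-f_m(S))-2d_m\big).$$

This sum includes the terms that the audit does not read. Its compensator is

$$\bar\Sigma_t(S,\sigma)=\frac1{4M}\sum_{t'\in\mathcal L_m,\ t'\le t}\big(\sigma(\mathcal Y_{t'}(S)-f_m(S))-2d_m\big).$$

The martingale $\bar\Sigma_t-\Sigma_t$ satisfies (3) with $B=2$ and $v=\ell_m/(2M)$. Since $h_m\le\ell_m/(16M)$, it reaches $h_m$ with probability at most $\exp(-d_m^2\ell_m/(2M))\le e^{-\Lambda_m}$. By (5), except with probability $\delta/3$, we have $\bar\Sigma_t\le\Sigma_t+h_m$ throughout all auditable epochs.

*Step 3: the first violation is caught.* Let $\mathcal F$ be generated by all labels, exploration arms and variables $r_t(S)$. The forecasts use only exploration rounds. Hence every $\Sigma_t(S,\sigma)$ is $\mathcal F$-measurable, while the audit coins are independent of $\mathcal F$.

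Let $t^*$ be the first round of any auditable epoch at which some $\Sigma_t(S,\sigma)>2h_m$. Condition on $\mathcal F$ and suppose $t^*<\infty$. The terms of that audit are now deterministic and at most $1$. By Proposition 5.2, with probability at least $1-e^{-p_mh_m}=1-\delta/3$, either an earlier alarm has sounded or this audit sounds one by round $t^*$.

*Conclusion.* Work outside the three events, and suppose no alarm has sounded by round $t\in\mathcal L_m$. Then $t<t^*$. For each auditable epoch $k\le m$, Steps 2 and 3, applied with both signs, give

$$\Big|\sum_{t'\in\mathcal L_k,\ t'\le t}\big(\mathcal Y_{t'}(S)-f_k(S)\big)\Big|\le12Mh_k+2d_k\ell_k=14d_k\ell_k.$$

In any other epoch the left side is at most $\ell_k\le16d_k\ell_k$. The quantity $d_k\ell_k$ grows by a factor of at least $\sqrt2$ per epoch, so

$$16\sum_{k\le m}d_k\ell_k\le56d_m\ell_m\le56d_mt.$$

The audited intervals therefore cover. Finally, $W_t\le2a_m$ always, and $\Lambda_m\le3\Lambda(t)$ for $t\in\mathcal L_m$. ∎

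**Proof of Theorem 5.3, Claim (ii).** Condition on $\mathcal F$ and the audit coins. These determine which rounds go to Tsallis-INF and the reward vectors in those rounds. Its expected regret there, against the best arm of the instance, is at most $4\sqrt{Mt}+1$.

Every other round costs at most $1$. Epoch $k$ has $b_k/2$ exploration rounds in expectation and at most $\lceil b_k\rceil\le2b_k$ audit readings. For $t\in\mathcal L_m$, these total at most $\frac52\sum_{k\le m}b_k\le9t^{1-\alpha}$. ∎

**Proof of Theorem 5.3, Claim (iii).** Before an alarm we have $W_t\le112d_m$. It therefore suffices to show that the probability of ever sounding the alarm is at most $\delta$.

*Step 1: the forecasts are accurate.* Let $m$ be auditable, and put $\rho=\rho_{m-1}$. For $t\in\mathcal L_{m-1}$, the variables $(\Pi\hat y_t)(S)$ are independent with mean $\mu(S)$. Their second moments are at most

$$\frac M\rho\sum_{S'}\Pi_{SS'}^2=\frac{M\Pi_{SS}}\rho\le\frac D\rho.$$

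Since $|\Pi_{SS'}|\le D/M$, they differ from their mean by at most $1.5D/\rho$. Also $\rho\ell_{m-1}\ge b_m/4$, and clipping cannot increase the error. So (3) gives

$$\mathbb P\big(|f_m(S)-\mu(S)|>d_m\big)\le2\exp\big(-d_m^2b_m/(12D)\big)\le2e^{-\Lambda_m}.$$

By (5), all these forecasts are accurate except with probability $\delta/3$.

*Step 2: accurate forecasts rarely cause an alarm.* Condition on the past at the start of an auditable epoch with accurate forecasts, and drop the subscript $m$. Let the audits run for the whole epoch, ignoring alarms. This changes nothing up to the first alarm.

Each term $x$ that is read has conditional mean at most $-d$ and lies in a fixed interval of length $1$. Hoeffding's lemma gives $\mathbb Ee^{4dx}\le e^{-2d^2}$. For an audit with height $H$ that has read $Q$ terms, define

$$\phi=4d(H+2)\mathbf 1\{H>0\}+2d^2Q.$$

Consider a round with this audit's label.

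- If $H>0$, then $\phi$ increases by at most $4dx+2d^2$. This includes a return to zero, because $H+x+2\ge0$. So $e^\phi$ does not increase in conditional expectation.
- If $H=0$, a term is read with probability $p$, and $\phi$ then increases by at most $12d+2d^2$. As $d\le\frac1{16}$, the conditional expectation of $e^\phi$ grows by a factor of at most $1+20pd$.

Each round has only one label, and $pd/M=L/\ell$. Hence, for any set $\mathcal J$ of audits, $\exp(\sum_{\mathcal J}\phi)$ grows in conditional expectation by a factor of at most $1+5|\mathcal J|L/\ell$ per round. Ville's inequality gives

$$\mathbb P\Big(\max_{t\in\mathcal L_m}\sum_{\mathcal J}\phi\ge z\Big)\le e^{5|\mathcal J|L-z}.$$

A height above $h$ forces $\phi\ge4dh\ge64\Lambda_m$. For each audit, this has probability at most $e^{-59\Lambda_m}$.

A total of at least $b$ readings forces $\sum\phi\ge2d^2b\ge32(ML+\Lambda_m)$, where the sum is over all $2M$ audits. This has probability at most $e^{-32\Lambda_m}$.

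The conditional probability of an alarm in the epoch is thus at most $2Me^{-\Lambda_m}$. By (5) and Step 1, the total is at most $2\delta/3$. ∎

## D Proof of Theorem 6.1

Put $\theta_{t,q}=t^{-1}\sum_{t'\le t}(y_{t',q}(1)-y_{t',q}(0))$, so that $\bar\tau_t(S,S')=C^{-1}\langle S-S',\theta_t\rangle$. Let $n_q$ count the rounds up to $t$ in which cluster $q$ has exposure $0$. Under $\nu_0$,

$$\sum_q\mathbb E\,n_q\le2C\mathcal R_0(t).\tag{6}$$

**Lemma D.1.** Suppose (1) holds on an instance. Let $\mathcal G$ be a $\sigma$-field containing the transcript up to round $t$, and let $F\in\mathcal G$ have $\mathbb P(F)\ge\frac12$. Let $u\ge256$ and $\gamma>0$. Suppose that on $F$:

- $W_t\le w$;
- for at least $C/2$ clusters, the law of $\theta_{t,q}$ given $\mathcal G$ is a translate of $\pm\gamma\,\mathrm{Bin}(u,p)$ for some $p\in[\frac14,\frac34]$.

Then $w\ge\gamma\sqrt u/128$.

*Proof.* Condition on $\mathcal G$ and work on $F$. Let $\Theta$ be the set of $\theta\in\mathbb R^C$ with $C^{-1}\langle S-S',\theta\rangle\in I_t(S,S')$ for all pairs. Every sign vector equals some $S-S'$, so $\Theta$ has $\ell_1$-diameter at most $2wC$. If $\Theta$ is empty, coverage fails. Otherwise pick $\theta^0\in\Theta$.

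By Lemma B.1(b), each of the given clusters has $|\theta_{t,q}-\theta_q^0|>\gamma\sqrt u/8$ with probability at least $\frac12$. So with probability at least $\frac13$, at least a quarter of them do. In that case $\|\theta_t-\theta^0\|_1>C\gamma\sqrt u/64$. If $w<\gamma\sqrt u/128$, coverage would fail with probability at least $\frac16>\delta$. ∎

**Proof of Claim (i).** Let $u=\lceil16\mathcal R_0(t)\rceil+256$. Regularity gives $2u\le t$. Take $2u$ disjoint blocks of length $g=\lfloor t/(2u)\rfloor$ in rounds $1,\dots,t$. In each cluster, apply the held-bit construction of Appendix B to exposure $0$. The transcript has the same law as under $\nu_0$.

Let $F=\{W_t\le w_0(t),\ \sum_qn_q\le8C\mathcal R_0(t)\}$. By (6), $\mathbb P(F)\ge\frac12$. On $F$, at least half of the clusters have $n_q\le u$, and hence at least $u$ untouched blocks.

Let $\mathcal G$ reveal everything except the bits of the first $u$ untouched blocks of those clusters. Lemma D.1 with $\gamma=g/t\ge1/(4u)$ gives $w_0(t)\ge1/(512\sqrt u)$. Since $w_0(t)\le c_0$, this forces $\mathcal R_0(t)\ge1$. Therefore $u\le273\mathcal R_0(t)$, and the claim follows. ∎

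**Proof of Claim (ii).** Under $\nu_0$, every cluster has $t$ unobserved outcomes. At least $u=\lceil t/2\rceil$ of them belong to the same exposure. Let $\mathcal G$ reveal everything except the first $u$ such outcomes in each cluster. Lemma D.1 with $\gamma=1/t$ and $F=\{W_t\le w_0(t)\}$ gives $w_0(t)\ge1/(182\sqrt t)$.

Now put $w'=182w_0(t)\in[t^{-1/2},\frac1{64}]$, and let $\nu_1$ raise every exposure-$0$ mean by $8w'$. Under either instance, Chebyshev's inequality puts $\bar\tau_t(\mathbf 1,\mathbf 0)$ within $2w'$ of its mean except with probability $\frac18$.

Consider the event $I_t(\mathbf 1,\mathbf 0)\subseteq[\frac12-4w',\frac12+4w']$. It has probability at least $\frac34-\delta-\frac18\ge\frac12$ under $\nu_0$, and at most $\delta+\frac18\le\frac15$ under $\nu_1$. By (6),

$$2C\mathcal R_0(t)\cdot586w'^2\ge\mathrm{kl}(\tfrac12,\tfrac15)\ge\tfrac15.$$

This gives the second term of the bound. ∎

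**Proof of Claim (iii).**

*The policy.* Draw a uniformly random ordering $q_1,\dots,q_C$ of the clusters. In round $t$, cluster $q_j$ independently explores with probability

$$\rho_{t,j}=\max\big\{t^{-\alpha},\ j^{-3/2}\min\{1,Ct^{-\alpha}\}\big\}.$$

An exploring cluster gets a uniformly random exposure. Otherwise it follows its own two-armed Tsallis-INF, which is updated only in those rounds. Regret decomposes over clusters, so it is at most

$$4\sqrt{2t}+1+\Big(1+\sum_{j\ge1}j^{-3/2}\Big)\sum_{t'\le t}t'^{-\alpha}\le15t^{1-\alpha}.$$

*Responsive-valid intervals.* Give cluster $q_j$ the score $2(2s-1)y/\rho_{t,j}$ if it explores in round $t$ with exposure $s$ and outcome $y$, and the score $0$ otherwise. Let $\hat\theta_{t,j}$ be its average score up to round $t$, clipped to $[-1,1]$. Put $e_{t,j}=\sqrt{12\lambda_t/(t\rho_{t,j})}$.

Since $\rho_{t,j}$ is nonincreasing in $t$, inequality (3) applies, given the ordering, with $B=3/\rho_{t,j}$ and $v=4t/\rho_{t,j}$. It gives

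$$\mathbb P\big(|\hat\theta_{t,j}-\theta_{t,q_j}|>e_{t,j}\big)\le2e^{-\lambda_t}.\tag{7}$$

The case $e_{t,j}>2$ is trivial. Inequality (7) also holds for responsive instances, and $\sum_t4Ce^{-\lambda_t}\le\delta$. So the intervals with center $C^{-1}\sum_j(s_{q_j}-s'_{q_j})\hat\theta_{t,j}$ and radius $\sqrt{12\lambda_t/t^{1-\alpha}}$ are responsive-valid.

*Fixed-valid intervals.* Write $e_t=e_{t,1}$, so that $e_{t,j}\le e_tj^{3/4}$. In round $t$, test whether

$$|\hat\theta_{t,j}-\hat\theta_{t,1}|\le4e_tj^{3/4}\quad\text{for all }j.\tag{8}$$

If (8) holds, form the intervals with center $\hat\theta_{t,1}C^{-1}\sum_q(s_q-s'_q)$ and radius $115\lambda_te_t$. Report them if they are shorter than the previous intervals. In all other cases report the previous intervals.

Fix a table, a round $t$ and an index $j\le C$. Suppose more than $\lambda_tC/j$ clusters have $\theta_{t,q}>\max_{i\le j}\theta_{t,q_i}$. Then $q_1,\dots,q_j$ all avoid the $\lceil\lambda_tC/j\rceil$ clusters with the largest effects, with ties broken by index. Because the table is fixed, this set does not depend on the ordering, so the probability is at most $e^{-\lambda_t}$. The same holds for the minimum.

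Exclude these events and those in (7), for all $t$ and $j$. The total cost is at most $\sum_t4Ce^{-\lambda_t}\le\delta$.

If (8) holds, then $|\theta_{t,q_i}-\hat\theta_{t,1}|\le5e_tj^{3/4}$ for all $i\le j$. So the fraction of clusters with $|\theta_{t,q}-\hat\theta_{t,1}|>5e_tj^{3/4}$ is at most $2\lambda_t/j$, and it is zero for $j\ge C$. Integrating this tail bound along $j=2^i$ gives

$$\frac1C\sum_q|\theta_{t,q}-\hat\theta_{t,1}|\le5e_t\Big(1+\sum_{i\ge0}2\lambda_t\,2^{-i}\,2^{3(i+1)/4}\Big)\le115\lambda_te_t.$$

Thus every pair is covered, and the procedure is fixed-valid.

*Width on homogeneous instances.* Since $e_t^2\ge12\lambda_t/t$, Hoeffding's inequality puts each $\theta_{t,q}$ within $e_t$ of the common mean effect, except with probability $2e^{-\lambda_t}$. Together with (7), this shows that with probability at least $1-\delta$,

$$|\hat\theta_{t,j}-\hat\theta_{t,1}|\le e_tj^{3/4}+3e_t\quad\text{for all }t\text{ and }j.$$

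Then (8) always holds, and $W_t\le115\lambda_te_t$. Since $e_t^2=12\lambda_t\max\{t^{-1},(Ct^{1-\alpha})^{-1}\}$, the claim follows. ∎
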